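# A Square-Root Law for Smooth GANs against Dishonest Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Jegelka showed that a GAN with a symmetric loss and an unconstrained discriminator survives arbitrary perturbation of its feedback, provided that most of the feedback is honest. We determine how far this guarantee extends to regularized GANs with smooth objectives. An adversary has order $k$ if the first $k$ derivatives of its perturbations are bounded by one, so higher order means a weaker adversary. On $d$-dimensional data, the least order that a quadratically smooth model can withstand lies between $\sqrt{2d}-4$ and $\sqrt{2d}+2$. We obtain the same additive precision for every smoothness exponent. Below the threshold, every such model fails for every $d$-dimensional data distribution, however rarely the adversary acts. For kernel GANs the threshold is exactly $\lfloor d/2\rfloor+1$. The models that attain the square-root law use a new class of discriminators built from polynomial phases.

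## 1 Introduction

The generator of a GAN [1] sees the data only through the discriminator. Xu, Li and Jegelka [2] asked what happens if an adversary sometimes replaces the discriminator's output $D(x)$ by $\psi(D(x))$. Their strongest guarantee, for what they call Framework 2, concerns losses that are odd around $1/2$. If the feedback is honest with probability above $1/2$, the data distribution remains the unique optimal generator, whatever $\psi$ is.

This guarantee uses an unconstrained discriminator, for which the honest objective is a multiple of total variation. Discriminators are usually constrained so that the objective is continuous and, ideally, smooth. The experiments in [2] use such regularization, and its effect on robustness is left open there.

We show that smoothness has a cost in robustness, and that this cost is governed by the dimension of the data. The dependence on dimension arises even though the adversary sees only one real number per sample.

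**Contributions.**

1. We prove that every model with smoothness exponent $r\in(1,2]$ fails against adversaries of order $k<2\sqrt{d/q}-4$, where $q=r/(r-1)$.
2. We construct such models that withstand all adversaries of order $k\ge2\sqrt{d/q}+1$, for any prescribed error probability below $1/2$.
3. We settle two cases exactly. Order one can be withstood if and only if $d<q$, and a kernel model can withstand order $k$ if and only if $k>d/2$.

**Further Related Work.** Chu, Minami and Fukumizu [3] derive stable GAN training from smoothness conditions. These include a quadratic bound on the Bregman divergence of the objective, which they enforce with a Gaussian kernel norm. Our case $r=2$ is the analogous condition on the squared objective, with distances measured by the objective itself.

The closest lower bound we know is due to Schölpple and Steinwart [4]. Using type and cotype, they show that a reproducing kernel Hilbert space with bounded kernel can contain a classical smoothness space only if the smoothness is large compared with $d$. Our kernel bound has the same exponent $d/2$ as their result for Hölder spaces. Robustness, however, does not hand us a classical space. It supplies only compositions with functions of one variable, and outside Hilbert spaces this changes the answer from order $d$ to order $\sqrt d$.

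Our construction borrows two classical ideas. One is to control compositions through the growth of $\|e^{iNg}\|$, approximating the phase locally (see Kahane [5] and Lebedev [6]). The other is to define Banach algebras by rates of approximation (see Gröchenig and Klotz [7]). We know of no earlier square-root threshold, either for GANs or for functions operating on uniformly convex function spaces.

## 2 Failure of a Kernel GAN for a Quadratic Adversary

Let $P$ be the data distribution and $Q$ the generated distribution. Suppose both players use an increasing loss $f$ with $f(1-\theta)=-f(\theta)$. The discriminator chooses $D$ in a class $\mathcal F$ to maximize $\int f(D)\,d(P-Q)$. If the adversary applies $\psi_i$ with probability $p_i$, the generator minimizes

$$V(Q)=\sum_i p_i\int f(\psi_i(D))\,d(P-Q).\tag{2.1}$$

Since $V(P)=0$, any $Q$ with $V(Q)<0$ is preferred to the data.

As a first example, let $P$ be uniform on the circle and let $f(\theta)=\theta-\frac12$. Let $\mathcal F$ consist of the functions $(1+g)/2$ with

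$$g(x)=\sum_{n\ge1}(a_n\cos nx+b_n\sin nx),\qquad \sum_{n\ge1} e^{n^2}(a_n^2+b_n^2)\le1.$$

The honest objective is the maximum mean discrepancy (MMD) of a periodic Gaussian kernel.

**Lemma 1.** *Suppose the adversary applies $\psi(\theta)=\theta^2/2$ with probability $p>0$ and is otherwise honest. Then $V(Q)<0$ for some $Q$.*

Squaring doubles frequencies. The discriminator responds so weakly to frequency $2n$ that the square of its response to frequency $n$ overwhelms the honest signal. On the circle a rougher kernel repairs this. The question is which repairs remain possible in higher dimension.

## 3 Regularized GANs with Dishonest Discriminators

### 3.1 Smooth Models

Let $X$ be a compact metric space, and let $\mathcal M_0$ be the finite signed measures on $X$ of total mass zero.

**Definition 2 (Model).** A *model* consists of:

- a loss $f\in C^\infty[0,1]$ with $f'>0$ and $f(1-\theta)=-f(\theta)$;
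- a class $\mathcal F$ of continuous maps $X\to[0,1]$ that is compact in the uniform norm and closed under $D\mapsto1-D$;
- an arbitrary rule for breaking ties among optimal discriminators.

We require the honest objective $J(\mu)=\max_{D\in\mathcal F}\int f(D)\,d\mu$ to be positive for all nonzero $\mu\in\mathcal M_0$.

Thus $J$ is a norm. Compactness holds for any closed class with a common Lipschitz or Hölder bound. The class need not be convex.

**Definition 3 (Smooth Model).** Let $1<r\le2$. A model is *$r$-smooth* if, for some $K$ and all $\mu,\nu\in\mathcal M_0$,

$$\tfrac12\big(J(\mu+\nu)^r+J(\mu-\nu)^r\big)\le J(\mu)^r+K^rJ(\nu)^r.\tag{3.1}$$

It is a *kernel model* if $J$ comes from an inner product, as an MMD does.

This is the usual uniform smoothness of power type $r$. Kernel models are 2-smooth. Throughout, $q=r/(r-1)\ge2$.

### 3.2 Adversaries of Order $k$

Some restriction on the adversary is necessary. Take $P=\delta_x$ and $Q=\delta_y$ with $x\ne y$. The optimal discriminator has $D(x)>D(y)$, and a steep $\psi$ sends these values to $0$ and $1$ respectively. If $\psi$ is applied with probability $p$, then $V(Q)=(1-p)J(\delta_x-\delta_y)-2pf(1)$, which is negative when $y$ is close to $x$. We therefore consider

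$$\Psi_k=\big\{\psi\in C^k([0,1];[0,1]):\ \|\psi^{(j)}\|_\infty\le1\text{ for }1\le j\le k\big\},\qquad k=1,2,\dots$$

Each $\Psi_k$ contains the flip $1-\theta$ studied in [2].

**Definition 4 (Robust and Fragile).** A model is *$(k,p)$-robust* if $V(Q)>0$ for all $P\ne Q$ and all adversaries that use perturbations in $\Psi_k$ and are honest with probability at least $1-p$.

It is *$k$-fragile at $P$* if, for every $p\in(0,1)$, there are a distribution $Q$ and an increasing $\psi\in\Psi_k$ with $\psi(\frac12)=\frac12$ such that $V(Q)<0$ when the adversary applies $\psi$ with probability $p$ and is otherwise honest.

The attack on a fragile model changes neither the discriminator's decisions nor its ranking of the samples.

Without smoothness, robustness is easy to obtain. The class of all 1-Lipschitz maps $X\to[0,1]$ is closed under $\Psi_1$, so it gives $V(Q)\ge(1-2p)J(P-Q)$ in every dimension.

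## 4 Limits of Robustness against Perturbed Feedback

Dimension below means covering dimension. In particular, a set containing a topological $d$-cube has dimension at least $d$.

**Theorem 5.** *Suppose the support of $P$ has dimension at least $d\ge1$. An $r$-smooth model is $k$-fragile at $P$ in each of the following cases:*

*(a) $k<2\sqrt{d/q}-4$;*

*(b) $k\le\sqrt{d/q}$;*

*(c) it is a kernel model and $k\le d/2$.*

**Theorem 6.** *Let $X=[0,1]^d$ and $0<p<1/2$. There is a $(k,p)$-robust model, with linear loss and any tie-breaking rule, that is*

*(a) $r$-smooth, if $k\ge2\sqrt{d/q}+1$;*

*(b) $r$-smooth, if $d<q$ and $k\ge1$;*

*(c) a kernel model, if $k>d/2$.*

The range of $p$ is optimal, since flipping with probability $1/2$ makes $V$ vanish identically.

**Corollary 7.** *Fix $0<p<1/2$, and let $\kappa$ be the least $k$ for which some $r$-smooth model on $[0,1]^d$ is $(k,p)$-robust. Then*

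$$2\sqrt{d/q}-4\ \le\ \kappa\ <\ 2\sqrt{d/q}+2,$$

*and $\kappa=1$ if and only if $d<q$. Among kernel models, the least order is $\lfloor d/2\rfloor+1$.*

For example, with $r=2$ and $d=3072$, the size of a CIFAR10 image, we have $75\le\kappa\le80$. Kernel models require order $1537$.

*Proof of Theorems 5 and 6 (Sketch).* Put $\sigma=d/q$. If a model is not fragile, then composition with $C^k$ functions is bounded in the norm dual to $J$. A function of one coordinate that oscillates at scale $1/N$ therefore has norm $O(N^k)$.

Smoothness of $J$ forces this norm to be shared among disjoint cubes, so the oscillation is cheaper on some small cube. We repeat the argument inside that cube. Each round replaces the cost exponent $a$ by $k-\sigma(a-1)/a^2$. If $k$ is sufficiently below $\min_a(a+\sigma/a)=2\sqrt\sigma$, the exponent eventually becomes negative, which is impossible.

For the construction, a $C^s$ phase $Ng$ agrees with a polynomial, up to bounded error, on cubes of side $N^{-1/s}$. We design a norm in which a polynomial phase of size $N$ costs about $N^s$ on one cube, and the costs of different cubes combine in $\ell^q$. Then $e^{iNg}$ costs about $N^{s+\sigma/s}$, and the best choice is again $s\approx\sqrt\sigma$. Appendix A contains the full proofs. ∎

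## 5 Conclusion

The guarantee of [2] extends to smooth regularized GANs only against adversaries of order at least $2\sqrt{d/q}$, up to an additive constant. Kernel norms are quadratically worse than this optimum.

As in [2], these are statements about population objectives with one optimal scalar discriminator. The lower bound shows that the data distribution ceases to be optimal, but does not quantify how far the optimum moves. The constants in the construction depend on $d$, and we do not claim that its discriminators can be computed efficiently.

---

# Supplementary Material

## A Proofs

Constants $c,C>0$ may depend on the model and on fixed parameters such as $d,k,q,p$. They never depend on the scales $M,N,L,\lambda$ or on the sets $Y,I$. We use four standard facts.

**(F1) Duality** [8]. A norm satisfies (3.1) if and only if its dual norm satisfies

$$\tfrac12\big(\|u+w\|^q+\|u-w\|^q\big)\ge\|u\|^q+K^{-q}\|w\|^q,\tag{A.1}$$

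and likewise with the two norms exchanged. We call a norm satisfying (A.1) for some $K$ *$q$-convex*. This property passes to subspaces and quotients, and a $q$-convex Banach space is reflexive.

**(F2) Convexity of $\ell^t$** [8]. Complex $\ell^t$ is 2-convex for $1<t\le2$. Raising that inequality to the power $q/2$ and integrating shows that $L^q(\ell^t)$ is $q$-convex.

**(F3) Kahane's inequality.** All moments of the norm of a Rademacher sum are equivalent, with constants depending only on the exponents.

**(F4) The theorem on partitions** [9, Theorem 1.7.9]. A compact metric space of dimension at least $d$ contains $d$ pairs $(A_j,B_j)$ of disjoint closed sets with the following property: if the closed set $L_j$ separates $A_j$ from $B_j$ for each $j$, then $\bigcap_jL_j\ne\emptyset$.

### A.1 Proof of Lemma 1

Let $\alpha=e^{-n^2/2}$ and $\beta=e^{-2n^2}$, and put $d\mu=\tau(\alpha^{-1}\cos nx-\beta^{-1}\cos2nx)\,dP$. For small $\tau>0$, the measure $Q=P-\mu$ is a distribution. By Cauchy–Schwarz, the unique optimal discriminator has

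$$g=(\alpha\cos nx-\beta\cos2nx)/\sqrt2,\qquad \int g\,d\mu=\tau/\sqrt2.$$

The coefficients of $\cos nx$ and $\cos2nx$ in $g^2$ are $-\alpha\beta/2$ and $\alpha^2/4$. Hence $\int g^2d\mu\le-\tau\alpha^2/(8\beta)=-\tau e^{n^2}/8$. Since $\psi(D)=(1+2g+g^2)/8$,

$$V(Q)\le\tau\Big(\frac1{2\sqrt2}-\frac{p\,e^{n^2}}{64}\Big),$$

which is negative for large $n$. ∎

### A.2 Preparations for Theorem 5

In this subsection and the next, fix an $r$-smooth model that is **not** $k$-fragile at $P$.

For $Y\subseteq\operatorname{supp}P$ and $u:Y\to\mathbb R$, define

$$\|u\|_Y=\sup\Big\{\int u\,d\mu:\ \mu\in\mathcal M_0\text{ is finitely supported in }Y,\ J(\mu)\le1\Big\}.$$

This seminorm vanishes exactly on constants, and restricting to a subset of $Y$ cannot increase it. It satisfies (A.1) for finite $Y$ by (F1), and for all $Y$ by taking suprema.

Let $\omega,\omega_1,\dots,\omega_d$ be independent sequences of uniform random signs indexed by $\mathbb Z$. Induction on (A.1) gives $\mathbb E\|\sum_n\omega(n)u_n\|_Y^q\ge K^{-q}\sum_n\|u_n\|_Y^q$ for finite sums. Applying this in each of $d$ indices yields

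$$\mathbb E\Big\|\sum_{n\in\mathbb Z^d}\omega_1(n_1)\cdots\omega_d(n_d)\,u_n\Big\|_Y^q\ge K^{-qd}\sum_n\|u_n\|_Y^q.\tag{A.2}$$

Write $[\phi]_k=\max_{1\le j\le k}\|\phi^{(j)}\|_\infty$.

**Lemma 8.** *If $\|u\|_Y\le1$ and $\phi\in C^\infty(\mathbb R)$, then $\|\phi(u)\|_Y\le C[\phi]_k$.*

*Proof.* We may assume that $Y$ is finite and $u$ is nonconstant. Rescaling the argument of $\phi$, we may also assume $\|u\|_Y=1$.

*Step 1: a bound for optimal discriminators.* Choose $p$ for which the condition in the definition of fragility fails. For $[\phi]_k\le1$, put

$$\psi_\pm(\theta)=f^{-1}\Big(2\varepsilon f(\theta)\pm\varepsilon\big(\phi(f(\theta))-\phi(0)\big)\Big).$$

For a small $\varepsilon>0$ depending only on $f$ and $k$, both maps lie in $\Psi_k$, are increasing, and fix $1/2$. Let $g_Q=f(D)$, where $D$ is the discriminator selected for $Q$. Then, for every $Q$,

$$0\le V(Q)=(1-p+2p\varepsilon)J(P-Q)\pm p\varepsilon\int\phi(g_Q)\,d(P-Q).$$

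Hence there is a constant $\Lambda$ such that, for all $\phi$ and $Q$,

$$\Big|\int\phi(g_Q)\,d(P-Q)\Big|\le\Lambda[\phi]_k\,J(P-Q).\tag{A.3}$$

*Step 2: transfer to $Y$.* We claim that, for any $h:Y\to\mathbb R$ and any $\mu\in\mathcal M_0$ supported in $Y$,

$$\|h\|_Y=J(\mu)=\int h\,d\mu=1\quad\Longrightarrow\quad\Big|\int\phi(h)\,d\mu\Big|\le\Lambda[\phi]_k.\tag{A.4}$$

Obtain $\mu_n$ from $\mu$ by replacing each $\delta_y$ with $P$ conditioned on the ball of radius $1/n$ about $y$. This measure has bounded density with respect to $P$, so $Q_n=P-t_n\mu_n$ is a distribution for some $t_n>0$.

The convergence $\mu_n\to\mu$ is uniform on compact subsets of $C(X)$, so $J(\mu_n)\to1$. Along a subsequence, $g_{Q_n}$ converges uniformly to some $g\in f\circ\mathcal F$. Therefore $\int g\,d\mu=1$ and $\|g\|_Y=1$. Dividing (A.3) by $t_n$ and passing to the limit gives $|\int\phi(g)\,d\mu|\le\Lambda[\phi]_k$ for all $\phi$.

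The strict convexity implied by (A.1) forces $h-g$ to be constant on $Y$. Since $[\phi]_k$ is invariant under translation, (A.4) follows.

*Step 3: from a pairing to a norm.* Let $[\phi]_k\le1$ and $w=\phi(u)$. We may assume $\|w\|_Y\ge6$. Put

$$t=3/\|w\|_Y\le\tfrac12,\qquad \rho=\|u+tw\|_Y\in[2,4],\qquad h=(u+tw)/\rho.$$

Choose $\mu$ supported in $Y$ with $J(\mu)=\int h\,d\mu=1$. Then $t\int w\,d\mu=\rho-\int u\,d\mu\ge1$.

On the other hand, $w=\tilde\phi(h)$ for $\tilde\phi(z)=\phi\big((\mathrm{id}+t\phi)^{-1}(\rho z)\big)$. Since $1+t\phi'\ge1/2$, the quantity $[\tilde\phi]_k$ is bounded in terms of $k$ alone. By (A.4),

$$\|w\|_Y/3=1/t\le\int w\,d\mu\le C.\qquad∎$$

**Lemma 9.** *Suppose $h:Y\to\mathbb R$ is everywhere within $1/4$ of an integer-valued function $\bar h$. Then $\|\tau(\bar h)\|_Y\le C(1+\|h\|_Y)^k$ for every $\tau:\mathbb Z\to[-1,1]$.*

*Proof.* Fix a smooth $\beta$ supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Let $R=1+\|h\|_Y$. Apply Lemma 8 to $h/R$ and $\phi(z)=\sum_n\tau(n)\beta(Rz-n)$, for which $[\phi]_k\le CR^k$. ∎

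**Coordinates.** The span of $f\circ\mathcal F$ and the constants is dense in $C(X)$. Indeed, a measure annihilating it has mass zero and $J=0$, so it vanishes.

Apply (F4) to $\operatorname{supp}P$, and choose $g_j$ in this span with $g_j<0$ on $A_j$ and $g_j>1$ on $B_j$. For each $x\in[0,1]^d$, the level set $\{g_j=x_j\}$ separates $A_j$ from $B_j$. So we can choose a point of $\operatorname{supp}P$ at which $g_j=x_j$ for all $j$.

This identifies $[0,1]^d$, as a set, with a subset of $\operatorname{supp}P$. We will not need the identification to be continuous. Every element of $f\circ\mathcal F$ has seminorm at most one, so the coordinate functions satisfy

$$\|x_j\|_Y\le C\qquad\text{for all }Y\subseteq[0,1]^d.\tag{A.5}$$

### A.3 Proof of Theorem 5

We show that none of the three conditions can hold.

**Part (a).** Let $\eta=1/(4(d+1))$. For real $N\ge1$, an *$N$-cell* is a cube $\{x:|Nx-n|_\infty\le\eta\}$ with $n\in\mathbb Z^d$. For a cube $I\subseteq[0,1]^d$, let $I_N$ be the union of the $N$-cells contained in $I$. Writing $\lfloor z\rceil$ for the integer nearest to $z$, define

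$$A(I,N)=\Big(\sum_{j=1}^d\mathbb E\,\big\|\omega(\lfloor Nx_j\rceil)\big\|_{I_N}^q\Big)^{1/q}.$$

Lemma 9 and (A.5) give $A(I,N)\le CN^k$.

**Lemma 10.** *Suppose $I$ contains $m\ge1$ $M$-cells and $N\ge\max\{1,A(I,M)\}$. Then one of these cells, $I'$, satisfies $A(I',N)\le CN^km^{-1/q}$.*

*Proof.* Let $Y$ be the union of the sets $I'_N$ over all $M$-cells $I'\subseteq I$. Then $Y\subseteq I_M$. On $Y$ define

$$b=\sum_{l=1}^d\frac{1-\omega_l(\lfloor Mx_l\rceil)}2\in\{0,\dots,d\}.$$

By (F3) and the assumption on $N$, we have $\mathbb E\|b\|_Y^{kq}\le CN^{kq}$.

Fix $j$. The function $h=(d+1)Nx_j+b$ has $\|h\|_Y\le CN+\|b\|_Y$. It is within $1/4$ of the integer $(d+1)\lfloor Nx_j\rceil+b$, and this integer determines both $\lfloor Nx_j\rceil$ and $b$. Lemma 9, applied to each outcome of the signs, therefore gives

$$\mathbb E\,\big\|(-1)^b\,\omega(\lfloor Nx_j\rceil)\big\|_Y^q\le C\,\mathbb E(1+\|h\|_Y)^{kq}\le CN^{kq}.$$

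On the $M$-cell indexed by $n$, we have $(-1)^b=\omega_1(n_1)\cdots\omega_d(n_d)$. Apply (A.2) conditionally on $\omega$, and then restrict each summand to its own cell. This yields

$$\sum_{I'}\mathbb E\,\big\|\omega(\lfloor Nx_j\rceil)\big\|_{I'_N}^q\le CN^{kq}.$$

Sum over $j$ and choose the cell with the smallest contribution. ∎

Suppose now that $k<2\sqrt\sigma-4$, where $\sigma=d/q$. Put $\gamma(a)=k-\sigma(a-1)/a^2$. For $a\ge2$ we have $(a-1)/a^2\ge1/(a+2)$, so

$$a-\gamma(a)\ge(a+2)+\frac\sigma{a+2}-k-2\ge2\sqrt\sigma-k-2>2.\tag{A.6}$$

For $a\ge2$, consider the following statement.

> $\mathsf S(a)$: there are $c_a,C_a>0$ such that, for every sufficiently large real $M$, some cube $I\subseteq[0,1]^d$ of side at least $c_aM^{-1/a}$ has $A(I,M)\le C_aM^a$.

The whole cube witnesses $\mathsf S(2k)$.

Assume $\mathsf S(a)$. For large $M$, its cube contains at least $cM^{d(1-1/a)}$ $M$-cells. Lemma 10 with $N=C_aM^a$ gives a cube $I'$ of side $2\eta/M\ge cN^{-1/a}$ such that

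$$A(I',N)\le CN^kM^{-\sigma(1-1/a)}\le CN^{\gamma(a)}.\tag{A.7}$$

Every sufficiently large $N$ arises in this way. If $a\ge4$, then (A.6) and $N^{-1/a}\ge N^{-1/(a-2)}$ show that $\mathsf S(a-2)$ holds. By induction, $\mathsf S(2)$ holds.

For $a=2$, (A.6) and (A.7) give $A(I',N)\to0$. But for large $N$, the cube $I'$ contains two $N$-cells, whose indices differ in some coordinate $j$. With probability $1/2$, the function $\omega(\lfloor Nx_j\rceil)$ takes opposite signs on them. Since $J(\delta_x-\delta_y)\le2f(1)$ for all $x,y$, its seminorm is then at least $1/f(1)$. Thus $A(I',N)\ge c$, a contradiction.

**Part (b).** For an integer $N$, let $Y=\{0,\frac1N,\dots,\frac{N-1}N\}^d$, and let $\mathbf 1_y$ be the indicator of $y$. We first show that

$$N^{-d}\sum_{y\in Y}\|\mathbf 1_y\|_Y^q\to\infty\qquad(N\to\infty).\tag{A.8}$$

Fix $\varepsilon>0$. By equicontinuity of $f\circ\mathcal F$, we can partition $X$ into finitely many sets, within each of which $J(\delta_x-\delta_y)\le\varepsilon$. All but a bounded number of the points $y\in Y$ share their set with another point of $Y$, and these points have $\|\mathbf 1_y\|_Y\ge1/\varepsilon$. This proves (A.8).

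Now let $b=\sum_l(1-\omega_l(Nx_l))/2$. Two applications of Lemma 9 give $\|b\|_Y\le CN^k$ and then $\|(-1)^b\|_Y\le CN^{k^2}$. By (A.2),

$$\sum_{y\in Y}\|\mathbf 1_y\|_Y^q\le CN^{k^2q}.$$

Comparison with (A.8) gives $d<k^2q$.

**Part (c).** For a kernel model we may take $q=2$, and $\|\cdot\|_Y$ is a Hilbert seminorm. Complexify it, and use the same grid $Y$.

For $\xi\in\{0,\dots,N-1\}^d$, (A.5) gives $\|\xi\cdot x\|_Y\le CN$. Lemma 8, applied to the real and imaginary parts, gives $\|e^{2\pi i\xi\cdot x}\|_Y\le CN^k$. By orthogonality of characters,

$$\sum_{y\in Y}\|\mathbf 1_y\|_Y^2=N^{-d}\sum_\xi\|e^{2\pi i\xi\cdot x}\|_Y^2\le CN^{2k}.$$

Comparison with (A.8) gives $d<2k$. ∎

### A.4 Proof of Theorem 6(b) and (c)

From now on $X=[0,1]^d$.

**Lemma 11.** *Let $B$ be a $q$-convex Banach space of real continuous functions on $X$ that vanish at the origin. Assume that:*

1. *$B+\mathbb R$ is dense in $C(X)$;*
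2. *the unit ball of $B$ is equicontinuous and uniformly bounded by some $R$;*
3. *$\|\phi(g)\|_B\le\Lambda[\phi]_k$ whenever $\|g\|_B\le1$, $\phi\in C^k[-R,R]$ and $\phi(0)=0$.*

*If $k\ge2$, or if $k=\Lambda=1$, then for each $p<1/2$ there is an $r$-smooth $(k,p)$-robust model. It is a kernel model if $B$ is a Hilbert space.*

*Proof.* Take $f(\theta)=\theta-\frac12$ and $\mathcal F=\{\frac12+\varepsilon g:\|g\|_B\le1\}$, with $\varepsilon\le\min\{1,1/(2R)\}$. The unit ball of $B$ is weakly compact, hence closed in $C(X)$, so $\mathcal F$ is compact. We have $J(\mu)=\varepsilon\|\mu\|_{B^*}$. This is a norm on $\mathcal M_0$ by assumption 1, and it is $r$-smooth by (F1).

Let $D=\frac12+\varepsilon g$ be optimal for $\mu=P-Q$, and let $\psi\in\Psi_k$. If $k=\Lambda=1$, assumption 3 gives $\|\psi(D)-\psi(\frac12)\|_B\le\varepsilon$, so $\int\psi(D)\,d\mu\ge-J(\mu)$.

If $k\ge2$, write

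$$\psi(\tfrac12+\varepsilon z)=\psi(\tfrac12)+\varepsilon\psi'(\tfrac12)z+\phi(z).$$

Then $[\phi]_k\le C\varepsilon^2$ on $[-R,R]$, and so $\int\psi(D)\,d\mu\ge-(1+C\varepsilon)J(\mu)$.

In either case $V(Q)\ge(1-2p-C\varepsilon)J(P-Q)$. It remains to choose $\varepsilon$ small. ∎

For (b), it suffices to treat $k=1$. Let $B$ consist of the functions in $W^{1,q}$ that vanish at the origin, with $\|g\|_B^q=\sum_j\int|\partial_jg|^q$. Since $q>d$, Morrey's inequality gives assumption 2. The chain rule gives assumption 3 with $\Lambda=1$.

For (c), the case $k=1$ forces $d=1$, and the preceding space with $q=2$ is a Hilbert space. For $k\ge2$, use the functions in $H^k$ that vanish at the origin. Since $k>d/2$, the Sobolev embedding gives assumption 2. Assumption 3 follows, after extending $g$ and $\phi$, from Moser's inequality [10, Chapter 13, §3]:

$$\|\phi(g)\|_{H^k}\le C[\phi]_k(1+\|g\|_\infty)^{k-1}\|g\|_{H^k}\qquad\text{if }\phi(0)=0.$$

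In both parts $B+\mathbb R$ contains the polynomials, which gives assumption 1. ∎

### A.5 Proof of Theorem 6(a)

By (b), we may assume $\sigma=d/q\ge1$, so that $k\ge3$. Let $s=\lceil\sqrt\sigma\rceil$. Then

$$s+\frac\sigma s=2\sqrt\sigma+\frac{(s-\sqrt\sigma)^2}s<2\sqrt\sigma+\frac12\le k-\frac12.$$

Choose $\delta>0$ so small that $m=s^2+\sigma+2\delta$ satisfies $m/s<k-\frac12$. Let $v:\mathbb R^d\to\mathbb R^n$ list the monomials of degree less than $s$, including the constant. Choose $t\in(1,2]$ with $sn(1-1/t)\le\delta$.

**Step 1: the space.** Consider maps $F$ from $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ to complex sequences indexed by $\xi\in\mathbb Z^n$. Multiply them pointwise in $x$ and by convolution in $\xi$. With normalized measure on $\mathbb T^d$, set

$$\|F\|_q=\|F\|_{L^q(\mathbb T^d;\ell^t)},\qquad\|F\|_\infty=\sup_x\|F(x)\|_{\ell^1},\qquad TF(x)=\sum_\xi F_\xi(x)e^{i\xi\cdot v(x)}.$$

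The norm $\|\cdot\|_\infty$ is submultiplicative, and $T$ is multiplicative. Moreover,

$$|TF(x)|\le\|F\|_\infty,\qquad\|F\|_q\le\|F\|_\infty,\qquad\|FG\|_q\le\|F\|_\infty\|G\|_q.$$

Let $\lambda$ range over $1,2,4,\dots$. Let $\Pi_\lambda$ consist of the trigonometric polynomials $F$ of degree at most $\lambda$ in each $x_j$ that have $F_\xi=0$ for $|\xi|_\infty>\lambda^s$. Then $\Pi_\lambda\Pi_\lambda\subseteq\Pi_{2\lambda}$.

Let $S_\lambda$ convolve in each $x_j$ with the de la Vallée Poussin kernel of order $\lambda$, and then delete the coordinates with $|\xi|_\infty>\lambda^s$. These operators commute and have norm at most $3^d$ for both norms. Each $S_\lambda$ fixes $\Pi_\lambda$ and maps into $\Pi_{2\lambda}$.

Define a Banach space $\mathcal E$ by the norm

$$\|F\|_{\mathcal E}^q=\|F\|_q^q+\sum_\lambda\lambda^{mq}\|F-S_\lambda F\|_q^q.$$

It is isometric to a subspace of an $L^q(\ell^t)$ space, so it is $q$-convex by (F2). The operators $S_\lambda$ are uniformly bounded on $\mathcal E$.

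**Step 2: regularity.** The Bernstein–Nikolskii inequality states that a trigonometric polynomial of degree $\lambda$ satisfies $\sup|\partial^\alpha F|\le C\lambda^{|\alpha|+d/q}\|F\|_{L^q}$. It extends to vector values by applying linear functionals. Hölder's inequality on at most $(3\lambda^s)^n$ coordinates then gives

$$\|\partial^\alpha F\|_\infty\le C_\alpha\lambda^{|\alpha|+\sigma+\delta}\|F\|_q\qquad(F\in\Pi_\lambda).$$

For $F\in\mathcal E$, write $F=\sum_\lambda F^{(\lambda)}$, where $F^{(1)}=S_1F$ and $F^{(\lambda)}=S_\lambda F-S_{\lambda/2}F$ for $\lambda\ge2$. Then $F^{(\lambda)}\in\Pi_{2\lambda}$ and $\|F^{(\lambda)}\|_q\le C\lambda^{-m}\|F\|_{\mathcal E}$. Consequently

$$\|\partial^\alpha F^{(\lambda)}\|_\infty\le C_\alpha\lambda^{|\alpha|-s^2-\delta}\|F\|_{\mathcal E}.$$

In particular, $F$ has a continuous $\ell^1$-valued representative, and

$$\|F\|_\infty\le C\|F\|_{\mathcal E},\qquad\|F-S_\lambda F\|_\infty\le C\lambda^{-s^2}\|F\|_{\mathcal E}.\tag{A.9}$$

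On $[-1,2]^d$, each derivative of a phase $e^{i\xi\cdot v}$ occurring in $TF^{(\lambda)}$ costs a factor of at most $C\lambda^s$. So on this cube

$$|\partial^\alpha TF^{(\lambda)}|\le C_\alpha\lambda^{s|\alpha|-s^2-\delta}\|F\|_{\mathcal E}.\tag{A.10}$$

Let $B$ consist of the real functions $g=TF|_X$ with $F\in\mathcal E$ and $g(0)=0$, normed by the infimum of $\|F\|_{\mathcal E}$ over such representations. It is a quotient of a closed real subspace of $\mathcal E$, so it is $q$-convex. By (A.10), its unit ball is bounded in $C^1(X)$. Also, $B+\mathbb R$ contains all real trigonometric polynomials. Only assumption 3 of Lemma 11 remains to be checked.

**Step 3: products.** For $\lambda\ge4$, the product $(S_{\lambda/4}F)(S_{\lambda/4}G)$ lies in $\Pi_\lambda$. Therefore

$$\begin{aligned}\|FG-S_\lambda(FG)\|_q&\le C\|FG-(S_{\lambda/4}F)(S_{\lambda/4}G)\|_q\\&\le C\|G\|_\infty\|F-S_{\lambda/4}F\|_q+C\|F\|_\infty\|G-S_{\lambda/4}G\|_q.\end{aligned}$$

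The terms with $\lambda\le2$ are at most $C\|FG\|_q$. Summing gives

$$\|FG\|_{\mathcal E}\le C\big(\|F\|_\infty\|G\|_{\mathcal E}+\|F\|_{\mathcal E}\|G\|_\infty\big).\tag{A.11}$$

By induction, $\|H^j\|_{\mathcal E}\le(C\|H\|_\infty)^{j-1}\|H\|_{\mathcal E}$ with a larger constant. Hence

$$\|e^H\|_{\mathcal E}\le1+e^{C\|H\|_\infty}\|H\|_{\mathcal E}.\tag{A.12}$$

**Step 4: exponentials.** We claim that, for $\|g\|_B\le1$ and real $N$,

$$e^{iNg}=TW|_X\quad\text{for some }W\text{ with }\|W\|_{\mathcal E}\le C(1+|N|)^{m/s}.\tag{A.13}$$

Write $g=TF|_X$ with $\|F\|_{\mathcal E}\le2$. Replacing $F_\xi$ by $(F_\xi+\overline{F_{-\xi}})/2$ preserves both properties and makes every $TS_\lambda F$ real.

Take the least dyadic $\lambda\ge1$ with $\lambda^{s^2}\ge|N|$, and put $L=\lambda^s$. Then $|N|\le L^s\le C(1+|N|)$. Set

$$H=iN(F-S_\lambda F),\qquad u=N\,TS_\lambda F,$$

so that $e^{iNg}=e^{iu}\,T(e^H)$ on $X$.

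By (A.9), $\|H\|_\infty\le C$, while $\|H\|_{\mathcal E}\le C|N|$. Thus (A.12) gives

$$\|e^H\|_\infty\le C,\qquad\|e^H\|_{\mathcal E}\le C(1+|N|).\tag{A.14}$$

To represent $e^{iu}$, first sum (A.10) over the scales up to $\lambda$. This gives

$$|\partial^\alpha u|\le C_\alpha L^{\max\{s,|\alpha|\}}\qquad\text{on }[-1,2]^d.\tag{A.15}$$

For each $z\in X\cap L^{-1}\mathbb Z^d$, expand the Taylor polynomial of $u$ at $z$ of degree $s-1$ in the monomials $v$. Round its coefficients to obtain $\xi_z\in\mathbb Z^n$. By (A.15), $|\xi_z|_\infty\le(C_1L)^s$ for some constant $C_1\ge1$. The remainder $w_z=u-\xi_z\cdot v$ is real and satisfies

$$|\partial^\alpha w_z(x)|\le C_\alpha L^{|\alpha|}\qquad\text{for }|x-z|_\infty\le1/L.$$

For $|\alpha|<s$, this follows from Taylor's theorem, since the rounding adds only a polynomial with bounded coefficients. For $|\alpha|\ge s$, it is (A.15).

Fix a smooth $\chi$ supported in $(-1,1)^d$ whose integer translates sum to one. Let $\mathbf e_\xi$ denote the unit sequence at $\xi$, and define

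$$U(x)=\sum_z\chi(L(x-z))\,e^{iw_z(x)}\,\mathbf e_{\xi_z}.$$

This map is supported in $[-1,2]^d\subset(-\pi,\pi)^d$, so it extends smoothly to $\mathbb T^d$. We have $TU=e^{iu}$ on $X$. The supports of the summands have bounded overlap, so $\|\partial^\alpha U\|_\infty\le C_\alpha L^{|\alpha|}$.

For dyadic $\lambda'\le C_1L$, we use the bound $\|U-S_{\lambda'}U\|_q\le C$. For $\lambda'>C_1L$, the operator $S_{\lambda'}$ deletes no nonzero coordinate of $U$. Fix an integer $m'>m$. Jackson's inequality for de la Vallée Poussin means, again extended to vector values by functionals, gives

$$\|U-S_{\lambda'}U\|_q\le C(\lambda')^{-m'}\max_{|\alpha|=m'}\|\partial^\alpha U\|_\infty\le C(L/\lambda')^{m'}.$$

Summing the two geometric series gives $\|U\|_{\mathcal E}\le CL^m\le C(1+|N|)^{m/s}$. Since $\|U\|_\infty\le C$ and $m/s\ge1$, (A.11) and (A.14) show that $W=Ue^H$ satisfies (A.13).

**Step 5: compositions.** Let $R$ be a uniform bound for the unit ball of $B$, and let $\phi\in C^k[-R,R]$ with $\phi(0)=0$. Extend $\phi$ to a $4R$-periodic function with $C^k$ norm at most $C[\phi]_k$, and write

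$$\phi(z)=\sum_{j\in\mathbb Z}c_je^{i\pi jz/(2R)}.$$

Since $k>m/s+\frac12$, Cauchy–Schwarz and Parseval's identity give

$$\sum_j|c_j|(1+|j|)^{m/s}\le C\Big(\sum_j|c_j|^2(1+|j|)^{2k}\Big)^{1/2}\le C[\phi]_k.$$

For $\|g\|_B\le1$, let $W_j$ represent $e^{i\pi jg/(2R)}$ as in (A.13). The series $\sum_jc_jW_j$ converges in $\mathcal E$, has norm at most $C[\phi]_k$, and represents $\phi(g)$. This function is real and vanishes at the origin, so $\|\phi(g)\|_B\le C[\phi]_k$. Lemma 11 now completes the proof. ∎
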